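# Should returns be demeaned before regularization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly regularized mean-variance portfolio filters the covariance matrix $\Sigma$ at one level and the second moment matrix $\Sigma+\mu\mu'$ at the other. We ask which matrix should be filtered, within the family $\Sigma+\gamma\mu\mu'$. With known moments, we characterize the smooth increasing filters for which demeaning never raises the Sharpe ratio. Our main result concerns $T$ independent Gaussian observations on $N=O(T)$ assets with a bounded maximum Sharpe ratio. For fixed $K$, the true maximum Sharpe ratio spanned by the $K$ leading sample components is asymptotically nondecreasing in $\gamma\in[0,1]$. This holds uniformly over covariance matrices, with no factor structure and no eigenvalue gap. The endpoint is sharp. For every $\gamma>1$ there are markets, with $N/T$ large, where the leading component earns almost none of the Sharpe ratio while the demeaned component earns almost all of it. Finally, suppose that the sample spectrum has a gap at the cut-off and the estimated Sharpe ratio stays away from zero. Then a corrected double regularization asymptotically attains the Sharpe ratio spanned at $\gamma=1$ and meets the risk constraint.

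Keywords: Portfolio selection, double regularization, spectral cut-off, risk-premium PCA.

JEL classification: C38, C58, G11

## 1 Introduction

The efficient portfolio of Markowitz (1952) is proportional to $\Sigma^{-1}\mu$. It is also proportional to $\Omega^{-1}\mu$, where $\Omega=\Sigma+\mu\mu'$, so it can be computed by regressing a constant on excess returns (Britten-Jones (1999), Ao, Li, and Zheng (2019)). With many assets, either inverse has to be stabilized. Carrasco, Koné, and Noumon (2019) use the ridge, the spectral cut-off and Landweber-Fridman iteration for this purpose. Koné (2021) applies these filters twice: to $\hat\Sigma$ to set the size of the position, and to $\hat\Omega$ to set its direction. After filtering, the two matrices are no longer interchangeable. This raises the question of which one is better.

Several papers bear on this question. Cadima and Jolliffe (2009) and Honeine (2014) relate the eigenvalues and eigenvectors of centered and uncentered matrices. Paul (2007), Lee, Zou, and Wright (2010) and Onatski (2012) describe sample components in spiked models, and Giglio, Xiu, and Zhang (2021) study the damage that weak factors do to asset pricing estimators. Green and Romanov (2024) and Cheng (2026) compute the prediction risk of principal component regression and of other spectral filters.

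The closest work is the risk-premium PCA of Lettau and Pelger (2020a,b), which extracts components from $\hat\Sigma+\gamma\hat\mu\hat\mu'$. (Their parameter is our $\gamma-1$.) In a weak factor model, they show that the extra term strengthens the signal, and they obtain the limiting correlations between true and estimated factors. In a strong factor model with i.i.d. errors, they find that $\gamma=1$ is efficient for the loadings. Empirically they report large Sharpe ratio gains at weights such as $\gamma=11$. A stronger signal need not mean a higher Sharpe ratio, however. We know of no earlier result that orders the Sharpe ratios for a general covariance matrix.

Our paper provides such an ordering. Take Gaussian returns, $N=O(T)$, a bounded maximum Sharpe ratio and a fixed number of components. Then raising $\gamma$ within $[0,1]$ asymptotically never lowers the true Sharpe ratio that the components span. The market may contain strong, weak, tied, unpriced or undetectable factors, and arbitrary pricing errors. In contrast, every weight above one does much worse than ordinary PCA in some market with large $N/T$. Thus $\hat\Omega$ corresponds to the largest weight that is always safe, and it weakly dominates all the other safe weights. We also settle the comparison for smooth increasing filters with known moments, and we modify the double regularization so that it collects the gain when the cut-off falls in a spectral gap.

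Section 2 describes the setting. Sections 3 and 4 treat known and estimated moments. Section 5 gives a numerical illustration and Section 6 concludes. The proofs are in Section 7.

## 2 The economy and the estimation method

### 2.1 The economy

The excess returns $r_1,\dots,r_T$ on $N$ assets are i.i.d., with mean $\mu$ and positive definite covariance matrix $\Sigma$. They form the rows of the matrix $R$. A portfolio has Sharpe ratio $SR(\omega)=\omega'\mu/(\omega'\Sigma\omega)^{1/2}$, with $SR(0)=0$. The largest squared Sharpe ratio in a subspace $V$ is

$$\theta(V)=\max_{\omega\in V}\,\{2\omega'\mu-\omega'\Sigma\omega\},$$

and $\theta=\theta(\mathbb R^N)=\mu'\Sigma^{-1}\mu$. The difference $\theta-\theta(V)$ is the usual quadratic form in the pricing errors of the factors that span $V$. For this reason $\theta(V)$ is the standard criterion for comparing sets of traded factors (Gibbons, Ross, and Shanken (1989), Barillas and Shanken (2017)).

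Let $\hat\mu$ be the sample mean, $\hat\Omega=R'R/T$ and $\hat\Sigma=\hat\Omega-\hat\mu\hat\mu'$. For $\gamma\ge0$ put

$$\Sigma_\gamma=\Sigma+\gamma\mu\mu',\qquad \hat\Sigma_\gamma=\hat\Sigma+\gamma\hat\mu\hat\mu'.$$

Demeaned returns correspond to $\gamma=0$ and raw returns to $\gamma=1$.

### 2.2 The regularization methods

A damping function $q$ replaces each inverse eigenvalue $1/x$ by $q(x)/x$. With known moments, the regularized direction is

$$\omega_\gamma=q(\Sigma_\gamma)\Sigma_\gamma^{-1}\mu.$$

The ridge has $q(x)=x/(x+\alpha)$. Landweber-Fridman with $l$ iterations and step $c_0$ has $q(x)=1-(1-c_0x)^l$ for $0<x<1/c_0$. The spectral cut-off keeps the $K$ leading eigenvectors and discards the others. We write $V_\gamma$ and $\hat V_\gamma$ for the spans of $K$ leading eigenvectors of $\Sigma_\gamma$ and $\hat\Sigma_\gamma$, with ties broken arbitrarily.

## 3 Demeaning with known moments

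**Proposition 1** *(i) For the spectral cut-off with $K$ components, $SR(\omega_\gamma)=\theta(V_\gamma)^{1/2}$, and this quantity is nondecreasing in $\gamma\ge0$.*

*(ii) Let $q$ be positive, strictly increasing and twice continuously differentiable on $J=(0,\bar x)$, where $\bar x\le\infty$. Put $\psi(x)=x/q(x)$. Then $SR(\omega_0)\le SR(\omega_1)$ in every market where $\Omega$ has its spectrum in $J$ if and only if $\psi$ is convex. In that case $SR(\omega_\gamma)$ is nondecreasing in $\gamma$ as long as the spectrum of $\Sigma_\gamma$ stays in $J$.*

*(iii) Landweber-Fridman has a convex $\psi$. The ridge has an affine $\psi$, and its Sharpe ratio does not depend on $\gamma$.*

With known moments, demeaning therefore never helps any of the three methods. Sampling error changes the problem, because a larger $\gamma$ also tilts the components towards the noise in $\hat\mu$.

## 4 Demeaning with estimated moments

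### 4.1 Asymptotic ordering

From now on we study the spectral cut-off. Fix an integer $K\ge1$ and a constant $C>0$.

**Assumption G:** The returns are i.i.d. $\mathcal N(\mu,\Sigma)$, with $K\le N\le CT$ and $\theta\le C$.

The market may change with $T$, and the spectrum of $\Sigma$ is unrestricted. The quantity $\theta(\hat V_\gamma)$ evaluates the estimated components with the true moments, so it is an out-of-sample criterion.

**Proposition 2** *Let $0\le\gamma<\gamma'\le1$ and $\varepsilon>0$. Then*

$$\lim_{T\to\infty}\ \sup\ P\left\{\theta(\hat V_\gamma)>\theta(\hat V_{\gamma'})+\varepsilon\right\}=0,$$

*where the supremum is over all $(N,\mu,\Sigma)$ that satisfy Assumption G.*

By a union bound, the result also holds when a common $K$ is chosen from the data in a fixed finite range.

The proof has two main parts. The first shows that leading components uncorrelated with $\hat\mu$ neither earn a premium nor hedge the other components. This is why no assumption on the spectrum is needed. The second writes the derivative in $\gamma$ of the limiting Sharpe ratio in terms of two measures of equal mass, which can be compared when $\gamma\le1$.

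### 4.2 Weights larger than one

**Proposition 3** *Let the returns be Gaussian with $\Sigma=\mathrm{diag}(\lambda,1,\dots,1)$ and $\mu=(\sqrt{\theta\lambda},0,\dots,0)'$. Let $K=1$, $\theta>0$, $N/T\to c>0$ and $\lambda>1+\sqrt c$. For $\gamma\ge0$, let $w$ be the larger root of*

$$(w-\lambda)\{w-1-(\gamma-1)c\}=\gamma\theta\lambda(w-1).\tag{1}$$

*Then*

$$\frac{\theta(\hat V_\gamma)}{\theta}\to_p\ell(\gamma)=\frac{(w-1)^2-c}{(w-1)^2+c(w-\lambda)^2/(\theta\lambda^2)}.\tag{2}$$

*Moreover:*

*(i) For every $c>0$ and $\gamma>1$, some such market has $\ell(\gamma)<\ell(1)$. If $\gamma>2$, some such market has $\ell(\gamma)<\ell(0)$.*

*(ii) For every $\gamma>1$ and $\varepsilon>0$, there are $c$, $\lambda$ and $\theta$ with $\ell(0)>1-\varepsilon$ and $\ell(\gamma)<\varepsilon$.*

Hence the interval $[0,1]$ in Proposition 2 cannot be enlarged.

### 4.3 A corrected double regularization

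For a risk limit $\sigma$, Koné (2021) multiplies the regularized direction by $\sigma(1+\hat\theta)/\hat\theta^{1/2}$, where $\hat\theta$ is obtained by filtering $\hat\Sigma$. Consider this rule with one component at each level, in the market of Proposition 3. Its limiting risk becomes arbitrarily large as $\lambda\downarrow1+\sqrt c$ (see Section 7.6). The first level loses a factor that the second level still detects.

We therefore compute both levels from $\hat\Omega$. Let $\hat z_1\ge\dots\ge\hat z_T$ be the eigenvalues of $RR'/T$, and let $\hat v_1,\dots,\hat v_K$ be the leading unit eigenvectors of $\hat\Omega$. Define

$$\hat M=\sum_{j\le K}\frac{(\hat v_j'\hat\mu)^2}{\hat z_j},\qquad \hat\theta=\frac{\hat M}{1-\hat M},\qquad \frac1{\hat w_j}=\frac1T\sum_{i=K+1}^T\frac1{\hat z_j-\hat z_i},$$

$$\hat\beta=\sum_{j\le K}\frac{\hat v_j'\hat\mu}{\hat w_j}\,\hat v_j,\qquad \hat\omega=\sigma\,\frac{1+\hat\theta}{\hat\theta^{1/2}}\,\hat\beta.\tag{3}$$

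The first level uses the sample eigenvalues and the second uses corrected ones. The ratio $\hat z_j/\hat w_j$ is the known adjustment for the shrinkage of out-of-sample scores (Lee, Zou, and Wright (2010), Dey and Lee (2019)).

**Proposition 4** *Fix $\delta>0$, and let $\mathcal E$ be the event that $\hat z_K\ge(1+\delta)\hat z_{K+1}$ and $\hat\theta\ge\delta$. Uniformly under Assumption G,*

$$1_{\mathcal E}\left\{|\hat\theta-\theta(\hat V_1)|+|\hat\omega'\Sigma\hat\omega-\sigma^2|+|SR(\hat\omega)-\theta(\hat V_1)^{1/2}|\right\}\to_p0.$$

The investor can check $\mathcal E$ in the data. On this event, Propositions 2 and 4 show that $\hat\omega$ is asymptotically at least as good in Sharpe ratio as every combination of the $K$ demeaned components. This includes the combination chosen with knowledge of $\mu$ and $\Sigma$.

## 5 Numerical illustration

Table 1 evaluates formula (2). Each row increases up to $\gamma=1$. Larger weights help near the detection threshold $\lambda=2$, but $\gamma=11$ is worse than ordinary PCA in the other two markets.

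Table 1: **Limiting share $\ell(\gamma)$ of the squared Sharpe ratio, for $c=1$ and $\theta=0.1$**

| $\lambda$ | $\gamma=0$ | $\gamma=0.5$ | $\gamma=1$ | $\gamma=2$ | $\gamma=11$ |
|---|---|---|---|---|---|
| 2.2 | 0.306 | 0.386 | 0.480 | 0.562 | 0.369 |
| 3 | 0.750 | 0.775 | 0.796 | 0.795 | 0.549 |
| 6 | 0.960 | 0.963 | 0.965 | 0.963 | 0.867 |

## 6 Conclusion

Under Assumption G, demeaning asymptotically never raises the Sharpe ratio spanned by a fixed number of sample components. Overweighting the mean may help, but it carries no such guarantee. This supports computing both levels of the double spectral cut-off from raw returns, as in (3). Our out-of-sample results do not cover non-Gaussian returns, a growing number of components, or Landweber-Fridman iteration.

## 7 Proofs

We write $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$. For vectors and matrices, $o(1)$ refers to the Euclidean and operator norms.

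### 7.1 Proof of Proposition 1

(i) Identify a subspace $V$ with a matrix whose columns are an orthonormal basis of it. For $V=V_\gamma$ we have $\omega_\gamma=V(V'\Sigma_\gamma V)^{-1}V'\mu$. By the Sherman-Morrison formula this is a positive multiple of $V(V'\Sigma V)^{-1}V'\mu$, which gives the first claim. For $\gamma<\gamma'$ and any $K$-dimensional $V$,

$$\frac{\det(V'\Sigma_{\gamma'}V)}{\det(V'\Sigma_\gamma V)}=\frac{1+\gamma'\theta(V)}{1+\gamma\theta(V)}.$$

The numerator on the left is maximized by $V_{\gamma'}$ and the denominator by $V_\gamma$. So the ratio is at least as large at $V_{\gamma'}$ as at $V_\gamma$. The right side is strictly increasing in $\theta(V)$.

(ii) Let $\mu\neq0$. Let $x_i$ be the eigenvalues of $\Sigma_\gamma$, and let $\mu_i$ and $\omega_i=\mu_i/\psi(x_i)$ be the coordinates of $\mu$ and $\omega=\omega_\gamma$ in its eigenbasis. By the divided difference formula for the derivative of a matrix function, $\dot\omega=d\omega_\gamma/d\gamma$ has coordinates $\omega_i\chi(x_i)$, where

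$$\chi(x)=-\sum_j\psi[x,x_j]\,\mu_j^2/\psi(x_j).$$

For every portfolio $y$ with $\mu'y\ne0$, we have $SR(y)^{-2}=y'\Sigma_\gamma y/(\mu'y)^2-\gamma$. Differentiating in $y$ along $\dot\omega$ gives

$$\frac{d}{d\gamma}SR(\omega_\gamma)^{-2}=\frac{2}{\mu'\omega}\,\mathrm{Cov}\{q(x),\chi(x)\},$$

where $x=x_i$ with probability $\mu_i\omega_i/\mu'\omega$. If $\psi$ is convex, then $\chi$ is nonincreasing and the covariance is nonpositive.

If $\psi$ is not convex, then $\psi''<0$ on an open interval. Take $N=2$, with the spectra of $\Sigma$ and $\Omega$ in this interval and with $\mu$ not an eigenvector of $\Sigma$. Then $\mu$ is not an eigenvector of any $\Sigma_\gamma$. The covariance is therefore strictly positive for $0\le\gamma\le1$, and $SR(\omega_1)<SR(\omega_0)$.

(iii) For the ridge, $\psi(x)=x+\alpha$, so $\chi$ is constant. For Landweber-Fridman put $y=1-c_0x$, so that $c_0\psi=(1-y)/(1-y^l)$. This is constant if $l=1$. Otherwise its second derivative in $y$ is $ly^{l-2}f(y)/(1-y^l)^3$, where

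$$f(y)=(l-1)-(l+1)y+(l+1)y^l-(l-1)y^{l+1}.$$

Since $f(1)=f'(1)=0$ and $f''(y)=l(l^2-1)y^{l-2}(1-y)\ge0$, we have $f\ge0$ on $(0,1)$. ∎

### 7.2 Markets with a bounded covariance matrix

In this subsection and the next, $\|\Sigma\|$, $\theta$ and $N/T$ are bounded, and the $K$th largest eigenvalue of $\Sigma$ is at least one. Let

$$S=\Sigma^{1/2}Z'Z\Sigma^{1/2}/T,\qquad m=\mu+\Sigma^{1/2}g/\sqrt T,\qquad A_\gamma=S+\gamma mm'.$$

Here $Z$ is $(T-k_0)\times N$ for a fixed $k_0$, and the entries of $Z$ and $g$ are independent standard normal variables. For $k_0=1$, $(S,m)$ has the law of $(\hat\Sigma,\hat\mu)$.

Append coordinates with zero mean and zero variance, so that $N/T$ has a positive limit $c$. Then round each eigenvalue $\lambda_i$ of $\Sigma$ up to a positive multiple of $T^{-1/2}$. This changes $\Sigma$, $S$ and $m$ by $o(1)$ and does not increase $\theta$. We check below that it does not affect the conclusions.

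Along a subsequence, $T^{-1}\sum_i\delta_{\lambda_i}$ and $\sum_i\mu_i^2\delta_{\lambda_i}$ converge weakly to measures $n$ and $\nu$. Here $\mu_i$ are the coordinates of $\mu$ in an eigenbasis of $\Sigma$. We use the following known results, in which the limits are almost sure.

* $\|Z\|^2/T\to(1+\sqrt c)^2$ (Geman (1980)).
* The eigenvalue distribution of $Z\Sigma Z'/T$ converges to a probability measure $\pi_0$. For nonreal $z$, the function $w(z)=1/\int(z-x)^{-1}\pi_0(dx)$ satisfies $z=\mathsf z(w(z))$, where
$$\mathsf z(w)=w+\int\frac{\lambda w}{w-\lambda}\,n(d\lambda)$$
(Silverstein (1995)).
* $T^{-1}\mathrm{tr}\,\Sigma(S-z)^{-1}\to w(z)/z-1$ for nonreal $z$ (Rubio and Mestre (2011), Theorem 1).
* $\pi_0$ has no atom in $(0,\infty)$. Let $z_*$ be the top of its support. On $(z_*,\infty)$ the function $w$ is increasing, has inverse $\mathsf z$, and takes values above the support of $n$ (Silverstein and Choi (1995)). If $n$ is concentrated at zero this is trivial, since $w(z)=z$.

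Next we isolate a small block of coordinates, in the spirit of Paul (2007). Conditionally on $g$, choose an eigenbasis of $\Sigma$ in which $\mu$ and $m$ are supported on the first $p=O(\sqrt T)$ coordinates. Two vectors from each eigenspace suffice. Write $\Sigma=\mathrm{diag}(\Lambda_1,\Lambda_2)$ and $Z\Sigma^{1/2}/\sqrt T=(Y,X)$ accordingly. The results above also apply to $X$.

Given $g$, the matrices $Y$ and $X$ are independent. The Hanson-Wright inequality and a union bound over a net of size $e^{O(p)}$ give

$$Y'BY=T^{-1}\mathrm{tr}(B)\,\Lambda_1+o(1)\tag{4}$$

in probability, whenever $B$ is a product of continuous functions of $XX'$ and copies of $X\Lambda_2X'$. For continuous $\phi$, Chebyshev's inequality applied to $g$ gives, also in probability,

$$\mu'\phi(\Sigma)m\to\int\phi\,d\nu,\qquad m'\phi(\Sigma)m\to\int\phi\,d\nu+\int\lambda\phi(\lambda)\,n(d\lambda),\tag{5}$$

$$\|\phi(S)(m-\mu)\|^2\le\|\Sigma\|\int\phi^2d\pi_0+o(1)\quad\text{if }\phi(0)=0.\tag{6}$$

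By uniform approximation, countably many instances of (4)–(6) imply all of them. We pass to a subsequence on which they hold almost surely, together with the finitely many other limits in probability used below, and **we fix a realization**. The remaining arguments are deterministic.

Taking a further subsequence, we assume that the $i$th largest eigenvalue of $A_\gamma$ tends to $a_i(\gamma)$, for $i\le K+1$ and for the finitely many weights being compared. Then $a_{K+1}(\gamma)\ge z_*$. Restricting $S$ to the $K$ leading eigenvectors of $\Sigma$ shows that $a_K(\gamma)\ge1$.

Put

$$H(z)=w(z)\left\{1+\int\frac{\nu(d\lambda)}{\lambda-w(z)}\right\},\qquad u(z)=\frac{z}{w(z)}(S-z)^{-1}m.$$

The next lemma gives limits of a known type. They are closely related to the consistency of generalized cross-validation for the ridge (Patil, Wei, Rinaldo, and Tibshirani (2021)).

**Lemma 1** *For nonreal $z$ and $\tilde z$,*

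$$m'(S-z)^{-1}m\to\frac{H(z)}z-1,\qquad \mu'u(z)\to\frac{H(z)}{w(z)}-1,\qquad u(z)'\Sigma u(\tilde z)\to H[z,\tilde z]-1.$$

*Proof.* By (4), the Schur complement of $X'X-z$ in $S-z$ is

$$-z-zY'(XX'-z)^{-1}Y=(z/w)(\Lambda_1-w)+o(1).$$

Identify $m$ with its first block and put $b=(\Lambda_1-w)^{-1}m$. Then

$$u(z)=\big(b,\ -X'(XX'-z)^{-1}Yb\big)+o(1).\tag{7}$$

By (5), $\mu'b\to H/w-1$ and $w\,m'b\to H-z$. This proves the first two limits. Let $\tilde b$ correspond to $\tilde z$. By (4) and (7),

$$u(z)'\Sigma u(\tilde z)=b'\Lambda_1\tilde b\,\big\{1+T^{-1}\mathrm{tr}\,\Lambda_2X'X(X'X-z)^{-1}(X'X-\tilde z)^{-1}\big\}+o(1).$$

The normalized trace is the divided difference of $zT^{-1}\mathrm{tr}\,\Lambda_2(X'X-z)^{-1}$, so the factor in braces tends to $w[z,\tilde z]$. The factor $b'\Lambda_1\tilde b$ is the divided difference of $w\,m'b$ in the variable $w$. The product tends to $H[z,\tilde z]-1$. ∎

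**Lemma 2** *Let $a>0$, and let $v$ be a bounded sequence with $(S-a)v\to0$ and $m'v\to0$. Then $\mu'v\to0$, and $u(z)'\Sigma v\to0$ for every nonreal $z$.*

*Proof.* Let $\chi_\delta$ be continuous with values in $[0,1]$, equal to one within distance $\delta$ of $a$ and to zero beyond distance $2\delta$. Then $\int\chi_\delta^2d\pi_0\to0$ as $\delta\to0$. Since $v-\chi_\delta(S)v\to0$, (6) gives $(m-\mu)'v\to0$. Hence $\mu'v\to0$.

Write $v=(v_1,v_2)$ and $y=Yv_1+Xv_2$. Then $Y'y=av_1+o(1)$ and $X'y=av_2+o(1)$, so

$$(a-XX')y=aYv_1+o(1).$$

Let $B$ be either $I$ or $(XX'-z)^{-1}X\Lambda_2X'$. Split $y$ into $\chi_\delta(XX')y$ and the remainder, on which $a-XX'$ can be inverted. By (4),

$$Y'By=c_\delta\Lambda_1v_1+e_\delta,\qquad \lim_{\delta\to0}\limsup_T\|e_\delta\|=0,\tag{8}$$

where the scalar $c_\delta$ is bounded in $T$ for each $\delta$. The bound on $e_\delta$ comes from (4) applied to $B\chi_\delta^2(XX')B^*$.

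Let $\xi$ be a weak subsequential limit of the signed measures $\sum_{i\le p}m_iv_{1i}\delta_{\lambda_i}$. With $B=I$, (8) shows that $a\xi$ can be approximated in total variation by scalar multiples of $\lambda\,\xi(d\lambda)$. These multiples form a closed set, so $(a-c_1\lambda)\xi(d\lambda)=0$ for some $c_1$. Thus $\xi$ is carried by at most one point. Its total mass is $\lim m'v=0$, so $\xi=0$. It follows that $b'\Lambda_1v_1\to0$.

With the second choice of $B$, (7) gives $u(z)'\Sigma v=b'\Lambda_1v_1-a^{-1}b'Y'By+o(1)$. This tends to zero by (8). ∎

**The limiting market.** By Lemma 1, the spectral measure of $S$ with respect to $m$ converges weakly to a measure $\hat\nu$, with $\int(x-z)^{-1}\hat\nu(dx)=H(z)/z-1$. On $L^2(\hat\nu)$ define

$$\mathcal A_\gamma h=xh+\gamma\langle h,1\rangle1.$$

The constant function $1$ is cyclic for $\mathcal A_\gamma$. So its eigenvalues are simple, and no eigenvector is orthogonal to $1$.

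Call a sequence of vectors $h_T$ a *lift* of $h$ if $\limsup\|h_T-\phi(S)m\|\le\|h-\phi\|$ for all continuous $\phi$. To construct one, take $h_T=\phi_T(S)m$ with continuous $\phi_T\to h$ slowly enough. Lifts preserve inner products in the limit. The vector $m$ lifts $1$, and $\phi(A_\gamma)h_T$ lifts $\phi(\mathcal A_\gamma)h$ for continuous $\phi$. Lifting approximate eigenvectors shows that the spectrum of $\mathcal A_\gamma$ above $a_{K+1}(\gamma)$ is contained in $\{a_1(\gamma),\dots,a_K(\gamma)\}$.

The functions $u_z(x)=z/\{w(z)(x-z)\}$, for nonreal $z$, have a dense span. By Lemma 1, the limits

$$\mathrm{mean}(h)=\lim\mu'h_T,\qquad \mathrm{cov}(h,\tilde h)=\lim h_T'\Sigma\tilde h_T$$

therefore exist and are continuous in their arguments. Moreover,

$$\mathrm{mean}(u_z)=H(z)/w(z)-1,\qquad \mathrm{cov}(u_z,u_{\tilde z})=H[z,\tilde z]-1.\tag{9}$$

By continuity, (9) also holds at real points above $z_*$ outside the support of $\hat\nu$. By density, Lemma 2 holds with any lift in place of $u(z)$.

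Call $V$ a *leading space* for $A_\gamma$ if it is spanned by asymptotically orthonormal vectors $v_1,\dots,v_K$ with $(A_\gamma-a_i(\gamma))v_i\to0$. Since $\|Z\|^2/T$ and $m'\Sigma^{-1}m$ are bounded, $A_\gamma\preceq C'\Sigma$ for a constant $C'$. Thus $\Sigma$ is bounded below on every leading space. In particular, the rounding changes neither the leading spaces nor the limits of their Sharpe ratios.

For the same reason, $\mathrm{cov}$ is positive definite on any finite-dimensional space $L$ spanned by eigenvectors of $\mathcal A_\gamma$ with positive eigenvalues. For such $L$ put

$$\Theta(L)=\max_{h\in L}\{2\,\mathrm{mean}(h)-\mathrm{cov}(h,h)\}.$$

Let $L_\gamma^+$ be spanned by the eigenvectors with eigenvalue at least $a_K(\gamma)$. Let $L_\gamma^-$ be spanned by those with eigenvalue strictly above $a_{K+1}(\gamma)$.

**Lemma 3** *For $\gamma\ge0$ and every leading space $V$ for $A_\gamma$,*

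$$\Theta(L_\gamma^-)\le\liminf\theta(V)\le\limsup\theta(V)\le\Theta(L_\gamma^+).$$

*Proof.* Let $a>a_{K+1}(\gamma)$. The $v_i$ with $a_i(\gamma)=a$ are asymptotically an orthonormal basis for the span of the eigenvectors of $A_\gamma$ whose eigenvalues tend to $a$. So every lift of an element of $L_\gamma^-$ is within $o(1)$ of $V$. This proves the lower bound.

For the upper bound, suppose first that $a_i(\gamma)$ is an eigenvalue of $\mathcal A_\gamma$, with eigenvector $h$. Put $v_i^\circ=v_i-(m'v_i)h_T/\langle h,1\rangle$.

Otherwise put $v_i^\circ=v_i$. In that case $\limsup|m'v_i|\le\|\chi_\delta(\mathcal A_\gamma)1\|$, with $\chi_\delta$ centered at $a_i(\gamma)$, and the right side vanishes as $\delta\to0$.

In both cases $m'v_i^\circ\to0$, and hence $(S-a_i(\gamma))v_i^\circ\to0$. So Lemma 2 applies to $v_i^\circ$. The maximizer that defines $\theta(V)$ is bounded. Write it as $y+v^\circ$, where $y$ is a bounded combination of lifts of a basis of $L_\gamma^+$ and $v^\circ$ is a bounded combination of the $v_i^\circ$. Then

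$$\theta(V)=2\mu'y-y'\Sigma y-v^{\circ\prime}\Sigma v^\circ+o(1)\le\Theta(L_\gamma^+)+o(1).\qquad∎$$

### 7.3 Monotonicity in the limiting market

**Lemma 4** *If $0\le\gamma<\gamma'\le1$, then $\Theta(L_\gamma^+)\le\Theta(L_{\gamma'}^-)$.*

*Proof.* **Step 1: the eigenvalues.** Let $x_1>\dots>x_k\ge a_K(\gamma)$ be the eigenvalues that define $L_\gamma^+$, and put $x_0=\infty$. We may assume $k\ge1$. The functions $G_t(z)=\langle1,(z-\mathcal A_t)^{-1}1\rangle$ satisfy

$$G_0(z)=1-H(z)/z,\qquad 1/G_t=1/G_0-t=1/G_\gamma-(t-\gamma).\tag{10}$$

On each interval $(x_j,x_{j-1})$, $G_\gamma$ decreases from $+\infty$ to a limit in $[-\infty,0]$. So for $t>\gamma$, the spectrum of $\mathcal A_t$ above $x_k$ consists of one eigenvalue $z_j(t)$ in each interval, and $dz_j/dt>0$. Let $L_t$ be the span of the corresponding eigenvectors

$$(z_j(t)-x_j)(z_j(t)-\mathcal A_\gamma)^{-1}1.$$

As $t\downarrow\gamma$, these vectors converge by dominated convergence to nonzero eigenvectors for the $x_j$. Hence $\Theta(L_t)\to\Theta(L_\gamma^+)$.

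Rank-one interlacing gives $a_{K+1}(\gamma')\le a_K(\gamma)<z_k(\gamma')$, so $L_{\gamma'}\subset L_{\gamma'}^-$. Since $\Theta(L_t)$ is continuous in $t$, it suffices to show that its derivative is nonnegative on $(\gamma,1)$.

Fix $t\in(\gamma,1)$. Put $\kappa=1/t-1>0$, $z_j=z_j(t)$, $w_j=w(z_j)$ and $\zeta_j=z_j(1)$. Then

$$x_k<z_k<\zeta_k<\dots<z_1<\zeta_1.\tag{11}$$

By (10), $G_0$ is analytic at $z_j$ with value $1/t$. Therefore $H(z_j)=-\kappa z_j$, and the eigenvector for $z_j$ is a multiple of $u_{z_j}$. Also $1/H(z)=(1+G_1(z))/z$, so the only singularities of $1/H$ on $(x_k,\infty)$ are simple poles at the $\zeta_j$.

**Step 2: the derivative.** Write the maximizer in $L_t$ as $h=-\sum_jc_ju_{z_j}$, and define

$$E(z)=\mathrm{mean}(u_z)-\mathrm{cov}(u_z,h)=\frac{H(z)}{w(z)}-1+\sum_ic_i\{H[z,z_i]-1\}.$$

The first-order conditions are $E(z_j)=0$, that is,

$$\sum_i\{H[z_j,z_i]-1\}\,c_i=1+\kappa z_j/w_j>0.$$

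The matrix on the left is positive definite, and its off-diagonal entries equal $-1-\kappa<0$. Such a matrix has an entrywise nonnegative inverse, so every $c_j>0$. By the envelope theorem,

$$\frac{d}{dt}\Theta(L_t)=-2\sum_jc_j\,E'(z_j)\,\frac{dz_j}{dt}.\tag{12}$$

It remains to prove that $E'(z_j)\le0$.

**Step 3: a representation of $1/H$.** We use Nevanlinna's theorem in the following form. Let $f$ be analytic on the upper half-plane, with $\mathrm{Im}f\le0$ and $f(z)=O(1/z)$ at infinity. Then $f(z)=\int(z-x)^{-1}\pi(dx)$ for a finite positive measure $\pi$. This measure gives no mass to an interval across which $f$ extends as a real analytic function.

Let $w_0=\lim_{z\downarrow x_k}w(z)$. As a function of $w$,

$$H=w-\nu(\mathbb R)+\int\frac{\lambda\,\nu(d\lambda)}{\lambda-w}$$

preserves the upper half-plane. By its definition it is negative for $w<0$. Hence $1/H=\int(w-s)^{-1}\varrho(ds)$ for a positive measure $\varrho$ on $[0,\infty)$. By Step 1, the part of $\varrho$ above $w_0$ consists of atoms at the points $w(\zeta_j)$.

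Let $\eta=w(\zeta)$ be one of these points. We have

$$\mathsf z[w,\eta]=1-\int\frac{\lambda^2\,n(d\lambda)}{(w-\lambda)(\eta-\lambda)}.\tag{13}$$

This has nonnegative imaginary part for $w$ in the upper half-plane, and it is positive for $w<0$ and for $w>w_0$. So $1/\mathsf z[w,\eta]=1+\int(w-s)^{-1}\tau_\eta(ds)$ for a positive measure $\tau_\eta$ on $[0,w_0]$. Consequently,

$$\frac1{w-\eta}=\frac{\mathsf z'(\eta)}{z-\zeta}+\mathsf z'(\eta)\int\frac{\tau_\eta(ds)}{(\eta-s)(w-s)}.$$

For $0\le s\le w_0$, there is likewise a compactly supported probability measure $\pi_s$ on $(-\infty,x_k]$ with

$$\int\frac{\pi_s(dx)}{z-x}=\frac1{w(z)-s}.$$

For $s=0$ this is the measure $\pi_0$ defined earlier. Combining these formulas gives constants $d_j$ and a positive measure $\tau$ on $[0,w_0]$ such that

$$\frac1{H(z)}=\sum_j\frac{d_j}{z-\zeta_j}+\int\frac{\pi(dx)}{z-x},\qquad \pi=\int\pi_s\,\tau(ds).\tag{14}$$

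**Step 4: two measures of equal mass.** Write $E=HP-Q$, where

$$P(z)=\frac1{w(z)}+\sum_i\frac{c_i}{z-z_i},\qquad Q(z)=1+\sum_ic_i+\kappa\sum_i\frac{c_iz_i}{z_i-z}.$$

Because $\kappa>0$, $Q$ is positive and increasing on $(-\infty,x_k]$. Put

$$W(z)=\prod_i\frac{\zeta_i-z}{z_i-z}=1+\sum_i\frac{\beta_i}{z_i-z},$$

where every $\beta_i>0$ by (11). Consider

$$\Gamma=-EW/H=W\,(Q/H-P).$$

This function is analytic at each $z_j$, because $E(z_j)=0$. It is analytic at each $\zeta_j$, because $W(\zeta_j)=0$. We claim that

$$\Gamma(z)=\int\frac{W(x)Q(x)}{z-x}\,\pi(dx)-\int\frac{W(x)}{z-x}\,\pi_0(dx).\tag{15}$$

By (14), the difference of the two sides is a rational function. Its only possible poles are the $z_j$ and $\zeta_j$, where both sides are analytic. It vanishes at infinity, so it is zero.

Since $H(z)$ and $w(z)$ are both $z+O(1)$, we have $E(z)=O(1/z)$ and $\Gamma(z)=O(1/z^2)$. Hence the positive measures $WQ\pi$ and $W\pi_0$ have the same mass.

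**Step 5: comparison of the two measures.** Fix $z>x_k$. For a nonzero positive measure $\xi$ on $(-\infty,x_k]$, let $I(\xi)$ be the average of the increasing function $x\mapsto1/(z-x)$ under $\xi$, normalized to mass one. Since $Q$ is increasing, Chebyshev's association inequality gives $I(WQ\pi)\ge I(W\pi)$. Partial fractions give

$$I(W\pi_s)=\frac1{w(z)-s}\cdot\frac{1+\sum_i\dfrac{\beta_i}{w_i-s}\,w[z,z_i]}{1+\sum_i\dfrac{\beta_i}{w_i-s}}.$$

The first factor is at least $1/w(z)$. The second is a weighted average of the numbers

$$1\le w[z,z_1]\le\dots\le w[z,z_k].$$

They are ordered in this way by (13), since $w[z,z_i]=1/\mathsf z[w(z),w_i]$. Passing from $0$ to $s$ multiplies their weights by

$$1\le\frac{w_1}{w_1-s}\le\dots\le\frac{w_k}{w_k-s},$$

which cannot lower the average. Thus $I(W\pi_s)\ge I(W\pi_0)$ for every $s\in[0,w_0]$. By (14), $I(W\pi)\ge I(W\pi_0)$.

Since the masses in (15) are equal, it follows that $\Gamma(z)\ge0$. Finally, $\Gamma(z_j)=\beta_jE'(z_j)/H(z_j)$ and $H(z_j)<0$. So $E'(z_j)\le0$, and (12) completes the proof. ∎

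### 7.4 Proof of Proposition 2

It suffices to show that every sequence of markets has a subsequence along which the probability tends to zero. Rotate and rescale so that $\Sigma$ is diagonal with decreasing entries and $\lambda_K=1$. Along a subsequence, the first $K_s<K$ eigenvalues diverge and the others stay bounded. If $K_s=0$, Lemmas 3 and 4 give the result.

Otherwise, use the subscript $s$ for the strong block and $o$ for the other coordinates. We may assume $\mu_s'\Sigma_s^{-1}\mu_s\to\theta_s$. Its sample counterpart $\hat\theta_s$ has the same limit. As in Section 7.2, we work along a subsequence on which limits in probability hold almost surely.

Put $A=\hat\Sigma_\gamma$ and

$$B=\Sigma_s^{-1/2}A_{ss}\Sigma_s^{-1/2},\qquad D=\Sigma_s^{-1/2}A_{so},\qquad \tilde A=A_{oo}-D'B^{-1}D.$$

The matrices $B$, $B^{-1}$, $D$ and $A_{oo}$ are bounded. Block inversion gives $(A+I)^{-1}=0\oplus(\tilde A+I)^{-1}+o(1)$. So $K_s$ eigenvalues of $A$ diverge, and their eigenvectors span a graph $\{(x,\Delta x)\}$ with $\Delta=o(1)$. The other eigenvalues are those of $\tilde A$ up to $o(1)$. For a unit eigenvector $(v_s,v_o)$ with a bounded eigenvalue $z$, the two block equations give

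$$\Sigma_s^{1/2}v_s=-B^{-1}Dv_o+o(1),\qquad(\tilde A-z)v_o=o(1).\tag{16}$$

Regress $R_o$ on a constant and $R_s$. Let $\hat a$ be the vector of intercepts, and let $S$ be the residual cross-product matrix divided by $T$. Minimizing $v'Av$ over $v_s$ gives

$$\tilde A=S+\frac{\gamma}{1+\gamma\hat\theta_s}\,\hat a\hat a'.$$

Given $R_s$, normal regression theory shows that $\hat a\sim\mathcal N(\mu_o,(1+\hat\theta_s)\Sigma_o/T)$. It is independent of $TS$, which is Wishart with scale $\Sigma_o$ and $T-K_s-1$ degrees of freedom. Hence

$$\hat a=\sqrt{1+\theta_s}\,m+o(1),\qquad \tilde A=S+\tilde\gamma\,mm'+o(1),\qquad \tilde\gamma=\frac{\gamma(1+\theta_s)}{1+\gamma\theta_s}.$$

Here $(S,m)$ is as in Section 7.2, for a reduced market with mean $\mu_o/\sqrt{1+\theta_s}$, covariance matrix $\Sigma_o$ and $K-K_s$ components.

By (16), the vectors $v_o$ from eigenvectors $K_s+1,\dots,K$ span a leading space $\tilde V$ for this market. Moreover, the orthogonal projector on $\Sigma^{1/2}\hat V_\gamma$ is within $o(1)$ of the projector on $\mathbb R^{K_s}\oplus\Sigma_o^{1/2}\tilde V$. Since $\theta(V)$ is the squared norm of the projection of $\Sigma^{-1/2}\mu$ on $\Sigma^{1/2}V$,

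$$\theta(\hat V_\gamma)=\theta_s+(1+\theta_s)\,\tilde\theta(\tilde V)+o(1),\tag{17}$$

where $\tilde\theta$ refers to the reduced market. The map $\gamma\mapsto\tilde\gamma$ is an increasing bijection of $[0,1]$. Lemmas 3 and 4 therefore give $\limsup\{\theta(\hat V_\gamma)-\theta(\hat V_{\gamma'})\}\le0$ almost surely along the subsequence. ∎

### 7.5 Proof of Proposition 3

In this market,

$$\mathsf z(w)=w+\frac{cw}{w-1},\qquad z_*=(1+\sqrt c)^2,\qquad H=w\Big(1-\frac{\theta\lambda}{w-\lambda}\Big).$$

Deleting the first coordinate and using interlacing gives $a_2(0)\le z_*$. The measure $\hat\nu$ has an atom at $\mathsf z(\lambda)>z_*$, so $a_1(0)=\mathsf z(\lambda)$.

For $\gamma>0$, the eigenvalue equation $H(z)=(1-1/\gamma)z$ is (1). Its larger root exceeds $\lambda$. Thus $\mathsf z(w)$ is an eigenvalue of $\mathcal A_\gamma$ above $a_1(0)\ge a_2(\gamma)$, and the two bounds in Lemma 3 coincide. With $f=\theta\lambda/(w-\lambda)$, (9) gives the limit

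$$\frac{f^2}{(1+f^2/\theta)/\mathsf z'(w)-1}=\theta\,\ell(\gamma).$$

The bounds also coincide for $\gamma=0$. There the formula follows from the right continuity shown in Step 1 of Lemma 4.

(i) Let $\lambda\to\infty$ with the other parameters fixed. Then $w/\lambda\to1+\gamma\theta$, so

$$\lambda^2\{1-\ell(\gamma)\}\to c\,\frac{1+\gamma^2\theta}{(1+\gamma\theta)^2}.$$

The right side is uniquely minimized at $\gamma=1$, in line with the efficiency result of Lettau and Pelger (2020a). It exceeds its value at $\gamma=0$ when $\theta<1-2/\gamma$.

(ii) Take $\lambda=1+L\sqrt c$ with $L>1$, so that $\ell(0)=1-L^{-2}$. For $\gamma>1$, (1) gives $w>1+(\gamma-1)c$. As $c\to\infty$, it follows that $\ell(\gamma)\to\theta L^2/(1+\theta L^2)$. Choose $L$ large, then $\theta$ small, and then $c$ large. ∎

### 7.6 Proof of Proposition 4

As in Section 7.4, take a subsequence of markets and fix a realization. We may assume that $\mathcal E$ holds along the subsequence.

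**No strong block.** On $\mathcal E$ we have $a_K(1)>a_{K+1}(1)\ge z_*$. The eigenvalue distribution of $RR'/T$ tends to $\pi_0$, so $\hat w_j\to w(a_j(1))$. Let $\zeta$ range over the eigenvalues that define $L=L_1^+=L_1^-$.

By (10), $H(\zeta)=0$, and the residue of $G_1$ at $\zeta$ is $\zeta/H'(\zeta)$. Since $G_0(\zeta)=1$, the projection of $1$ on the eigenvector for $\zeta$ is

$$\frac{\zeta}{H'(\zeta)}\cdot\frac1{\zeta-x}=-\frac{w(\zeta)}{H'(\zeta)}\,u_\zeta.$$

Because of the gap, $\hat\beta=\phi(A_1)m+o(1)$ for a continuous $\phi$ that equals $1/w$ near $a_1(1),\dots,a_K(1)$ and vanishes on a neighborhood of $[0,a_{K+1}(1)]$. Hence $\hat\beta$ lifts $\beta=-\sum_\zeta u_\zeta/H'(\zeta)$. In the same way, $\hat M\to M=\sum_\zeta1/H'(\zeta)$. By (9),

$$\mathrm{mean}(\beta)=M,\qquad \mathrm{cov}(\beta,\beta)=M(1-M),\qquad \mathrm{cov}(\beta,u_\zeta)=(1-M)\,\mathrm{mean}(u_\zeta).$$

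Positive definiteness gives $M<1$. So $\beta/(1-M)$ is the maximizer in $L$, and Lemma 3 gives $\theta(\hat V_1)\to M/(1-M)$. The three assertions now follow from (3) and $\hat\theta\ge\delta$.

**A strong block.** Let $M$ and $\tilde\beta$ be the limit and the vector just studied, computed for the reduced market from $m$ and the eigenvectors of $\tilde A$. Put

$$M_s=\frac{\theta_s}{1+\theta_s},\qquad \beta_s=(\Sigma_s+\mu_s\mu_s')^{-1}\mu_s.$$

Below, errors in portfolios are measured in the norm $\|\Sigma^{1/2}\cdot\|$.

For $j\le K_s$ we have $\hat w_j/\hat z_j\to1$. The corresponding terms of $\hat\beta$ are therefore asymptotically the least squares fit of $1_T$ restricted to the graph of $\Delta$. They sum to $(\beta_s,0)+o(1)$, and they contribute $M_s+o(1)$ to $\hat M$.

For the other $j$, write $\hat v_j=(v_s,v_o)$. By (16) and the identity $\hat\mu_o-A_{os}A_{ss}^{-1}\hat\mu_s=\hat a/(1+\hat\theta_s)$,

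$$\hat v_j'\hat\mu=v_o'm/\sqrt{1+\theta_s}+o(1).$$

These terms contribute $(1-M_s)M+o(1)$ to $\hat M$. In $\hat\beta$ they sum to $(-A_{ss}^{-1}A_{so}y,\ y)+o(1)$, where $y=\tilde\beta/\sqrt{1+\theta_s}$.

Write $R_o=1_T\mu_o'+U$, so that $A_{so}=\hat\mu_s\mu_o'+R_s'U/T$. Given $R_s$, the matrix $\tilde A$ depends on $U$ only through its residual on $R_s$, which is independent of $R_s'U$. Hence $\Sigma_s^{-1/2}R_s'Uv/T\to_p0$ for each leading unit eigenvector $v$ of $\tilde A$. We include these limits among those that hold for our realization. Since $\mu_o'y\to M$,

$$\hat\beta=\big((1-M)\beta_s,\ y\big)+o(1),\qquad \hat M\to\bar M=M_s+(1-M_s)M.$$

This portfolio has limiting mean $(1-M)M_s+M=\bar M$. Its limiting variance is

$$(1-M)^2M_s(1-M_s)+(1-M_s)M(1-M)=\bar M(1-\bar M).$$

By (17), $\theta(\hat V_1)\to\bar M/(1-\bar M)$. The three assertions follow as before. ∎

Finally, we verify the claim at the start of Section 4.3. In the market of Proposition 3, the estimate of $\theta$ from one component of $\hat\Sigma$ tends to

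$$\frac{\hat\nu(\{\mathsf z(\lambda)\})}{\mathsf z(\lambda)}=\frac{\theta\lambda^2\,\mathsf z'(\lambda)}{\mathsf z(\lambda)^2}.$$

This vanishes as $\lambda\downarrow1+\sqrt c$, so the first-level multiplier diverges. The uncorrected second-level vector is $(\hat w_1/\hat z_1)\hat\beta$. Its limiting variance stays bounded away from zero, because the root of (1) for $\gamma=1$ is $w=\lambda(1+\theta)$. The limiting risk therefore diverges.
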